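# Agnostic Control with Noisy Sensors: System with Unknown Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control over a fixed time horizon of a linear stochastic system whose matrix is unknown and may be arbitrarily unstable, and whose state is measured in white noise. In one dimension, we construct a strategy with bounded regret. In two or more dimensions, we prove that no such strategy exists, however small the sensor noise. The obstruction is an unknown frequency of oscillation: against an oscillator of unrestricted frequency, the minimax strategy is to apply no control. For normal matrices with frequencies at most $M$ and unrestricted growth rates, we show that the optimal worst-case multiplicative regret is $(1+o(1))\log M/\log\log M$. The leading constant does not depend on the dimension, the horizon or the noise level. Finally, one strategy built on a Bayesian filter handles every matrix with frequencies at most $M$, normal or not, together with every constant drift. Its cost is at most $\log M$ times a fixed polynomial in the optimal cost.

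## 1. Introduction

A damaged machine often fails through a growing oscillation. Its controller knows neither the growth rate nor the frequency, and must extract both from imperfect sensors while the oscillation grows. We ask how much this ignorance must cost.

Most regret bounds for partially observed linear systems concern long horizons and a fixed, bounded set of models (Lale et al., 2020; Liu, 2026). Sun and Jadbabaie (2026) allow destabilizing controllers on a finite list of candidates, with a transient bound exponential in the length of the list. *Agnostic control*, introduced by Fefferman et al. (2020), fixes the horizon instead and seeks guarantees that are uniform over an unbounded set of models. For the scalar system $dq=(\alpha q+u)\,dt+dW$ with $\alpha\in\mathbb R$ unknown, Carruth et al. (2022) obtained bounded multiplicative regret. Carruth et al. (2023a,b) obtained almost optimal regret under an assumption on a Bellman equation, and asked for a theory in higher dimensions. Carruth (2023) treated an unknown control coefficient. All of these agnostic results use exact measurements.

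Our starting point is the work of Gurevich et al. (2022), who introduced sensor noise and a vector state into agnostic control. Their only unknown is an additive drift, so their system cannot be exponentially unstable. They suggested that Bayesian methods should give nearly optimal agnostic strategies for much broader models, and pointed to an unknown feedback coefficient as an example. We keep their sensor and make the whole system matrix unknown.

Their two additions turn out to interact. With sensor noise and a scalar state, bounded regret is still possible (Corollary 4). With a vector state, the system can rotate at an unknown speed, and sensor noise then makes feedback useless in the worst case (Theorem 1). Our main result, Theorem 5, measures this effect exactly. For normal matrices with frequencies at most $M$, in every dimension $d\ge2$, the optimal regret is
$$(1+o(1))\,\frac{\log M}{\log\log M}.$$
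Theorem 6 gives a weaker upper bound that covers all matrices and drifts.

Several ingredients are classical. The lower bound adapts the strong converse for orthogonal signalling (Gallager, 1968), which is related to the threshold effect in frequency estimation (Ibragimov and Has'minskii, 1981). Our filter is a bank of estimators in the manner of Magill (1965). Its analysis starts from the log-loss bound for Bayesian mixtures (Cesa-Bianchi and Lugosi, 2006) and the link between likelihood and filtering error (Weissman, 2010). Raising a gain with the observed energy goes back to Willems and Byrnes (1984). Ding et al. (2019) prove a different impossibility theorem, for known dynamics and multiplicative sensor noise.

Section 2 sets up the problem and gives the impossibility result. Section 3 constructs the filter. Section 4 constructs the strategies and determines the optimal regret. Section 5 discusses what remains open. The appendices contain the proofs.

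## 2. Problem Formulation

Fix $d\ge1$, $T>0$ and $\rho>0$. The state $q$, control $u$ and measurement $y$ take values in $\mathbb R^d$ and satisfy
$$dq=(Aq+a+u)\,dt+\rho\,dW,\qquad dy=q\,dt+dV,\qquad q(0)=y(0)=0. \tag{1}$$
Here $W,V$ are independent standard Wiener processes, and $A\in\mathbb R^{d\times d}$ and $a\in\mathbb R^d$ are unknown. Any positive level of isotropic sensor noise reduces to (1) by rescaling. We take $a=0$ except in Theorems 2 and 6.

Write $\|f\|_t^2=\int_0^t|f|^2$ and $\|f\|=\|f\|_T$. The cost of a strategy $\mathcal B$ is
$$J_{\mathcal B}(A,a)=\mathbb E\big[\|q\|^2+\|u\|^2\big].$$

We use the usual weak formulation. Under a reference measure $\mathbb P_0$, the processes $W$ and $y$ are independent Wiener processes, and there is an independent random seed. A *strategy* is a process $u$ with $\|u\|<\infty$ that is progressively measurable with respect to $y$ and the seed. The first equation in (1) defines $q$. Put
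$$Z_t=\exp\Big(\int_0^tq\cdot dy-\tfrac12\|q\|_t^2\Big).$$
If $\mathbb E_0Z_T=1$, then (1) holds under $\mathbb P=Z_T\mathbb P_0$, and costs are computed under $\mathbb P$. Otherwise the cost is infinite.

For our strategies, $\mathbb E_0Z_T=1$ follows by localization. Stop when $\|q\|_t^2$ reaches $n$. The stopped density is a martingale, and the estimates of Appendices B, C and E hold up to that time under the stopped measure, uniformly in $n$. The probability of stopping before $T$ therefore tends to zero, which gives $\mathbb E_0Z_T=1$.

### 2.1 Notions of Optimality

Let $J_o(A,a)$ be the classical linear-quadratic-Gaussian optimal cost when $(A,a)$ is known. This benchmark uses the same noisy sensor.

Denote the eigenvalues of $A$ by $z_j=\alpha_j+i\omega_j$. For $M\ge16$ we consider three classes:

- $\mathcal A_M$ consists of all real matrices with $\max_j|\omega_j|\le M$.
- $\mathcal N_M$ consists of the normal matrices in $\mathcal A_M$.
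- $\mathcal N_M^+$ consists of the matrices in $\mathcal N_M$ with $\max_j\alpha_j\ge0$.

None of them bounds the growth rate from above. The optimal worst-case *multiplicative regret* and *hybrid regret* are
$$\operatorname{MR}^*(M)=\inf_{\mathcal B}\sup_{A\in\mathcal N_M^+}\frac{J_{\mathcal B}(A)}{J_o(A)},\qquad \operatorname{HR}^*(M)=\inf_{\mathcal B}\sup_{A\in\mathcal N_M}\frac{J_{\mathcal B}(A)}{J_o(A)+\gamma}.$$
Here $\gamma>0$ is fixed. Hybrid regret (Carruth et al., 2023b) accommodates very stable systems, for which $J_o$ tends to zero.

Throughout, we write
$$L=\log M,\qquad \ell=\log\log M.$$
Constants $c,C>0$ depend only on $d,T,\rho$ unless stated otherwise. The letter $X$ denotes a nonnegative random variable with $\mathbb P(X>x)\le Ce^{-x/C}$, which we may enlarge finitely many times.

### 2.2 Optimal Cost for Known $A$

If $A$ is normal, the solutions of both Riccati equations are functions of $A+A^T$. The separation theorem (Åström, 1970) then gives
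$$J_o(A)=\sum_j\psi(\alpha_j),\qquad \psi(\alpha)=\int_0^T\big[P(t)+P(t)^2S(T-t)\big]\,dt,$$
where
$$\dot P=2\alpha P+\rho^2-P^2,\qquad \dot S=2\alpha S+1-S^2,\qquad P(0)=S(0)=0.$$
Explicitly, $P(t)=\rho^2/(r\coth rt-\alpha)$ with $r=\sqrt{\alpha^2+\rho^2}$, and $S$ is the same function with $\rho=1$. Both increase with $t$. As $\alpha\to\infty$, both are $O(\alpha)$ uniformly in $t$, and both are $(2+o(1))\alpha$ for each $t>0$. Since $\psi$ is also positive and continuous,
$$\psi(\alpha)=(8+o(1))T\alpha^3\quad(\alpha\to\infty),\qquad \psi(\alpha)\ge c(1+\alpha^3)\quad(\alpha\ge0). \tag{2}$$
The benchmark does not depend on the frequencies.

### 2.3 Feedback Cannot Help When the Frequency Is Unrestricted

Identify $\mathbb R^2$ with $\mathbb C$, and let $A_{\alpha,\omega}$ be multiplication by $\alpha+i\omega$. With an exact sensor, $\omega$ need not be learned: the feedback $u=-kq$ has the same cost for every $\omega$. Sensor noise changes this.

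**Theorem 1.** *Let $d=2$ and $\alpha>0$. Then*
$$\inf_{\mathcal B}\sup_{\omega\in\mathbb R}J_{\mathcal B}(A_{\alpha,\omega})=\rho^2\,\frac{e^{2\alpha T}-1-2\alpha T}{2\alpha^2},$$
*and the infimum is attained by $u\equiv0$.*

*Proof.* See Appendix A. ∎

Thus, even when $\alpha$ is known, the minimax cost is exponential in $\alpha$, while $J_o\sim16T\alpha^3$.

## 3. A Bayesian Filter for Unknown $A$

We place a prior on simple models of the measurement. Let $b\ge1$ be an integer, and let $\nu\in\mathbb Z^d$ be a list that is invariant, up to order, under a change of sign. Define the real transfer function
$$N_{\nu,b}(s)=\prod_{j=1}^d\frac{s-i\nu_j}{s-i\nu_j+b}.$$
Let $\xi^{\nu,b}$ be the output, from rest, of the strictly proper filter $1-N_{\nu,b}$ applied to $dy$. The model in which $N_{\nu,b}$ whitens the measurement has likelihood
$$\Lambda_t^{\nu,b}=\exp\Big(\int_0^t\xi^{\nu,b}\cdot dy-\tfrac12\|\xi^{\nu,b}\|_t^2\Big).$$
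Under $\mathbb P_0$, the process $\xi^{\nu,b}$ is Gaussian with bounded variance. Novikov's criterion on short intervals shows that $\Lambda^{\nu,b}$ is a martingale.

Take the prior $\pi(\nu,b)\propto b^{-2}\prod_j(1+|\nu_j|)^{-2}$. The mixture $\Lambda=\sum\pi(\nu,b)\Lambda^{\nu,b}$ is a positive martingale in the filtration of $y$. By martingale representation,
$$\Lambda_t=\exp\Big(\int_0^t\hat q\cdot dy-\tfrac12\|\hat q\|_t^2\Big)$$
for a causal functional $\hat q$ of $y$. This Bayesian predictor is our state estimate. Its definition does not involve $A$, $a$, $M$ or $u$. Write $e=\hat q-q$ for its error.

**Theorem 2.** *Let $A\in\mathcal A_M$, $a\in\mathbb R^d$ and $\lambda\ge1+\max_j\alpha_j$. Let $n$ solve $dn=((A-\lambda)n+a)\,dt+\rho\,dW$ with $n(0)=0$. For every strategy with $\mathbb E_0Z_T=1$, there is an $X$ such that, simultaneously for all $t\le T$ and all real $b\ge1$,*
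$$\|e\|_t^2\le C\Big(L+b+X+\|n\|_t^2+\mu(b)\,\|u+\lambda q\|_t^2\Big). \tag{3}$$
*Here $\mu(b)=b^{-1}\int_0^\infty|e^{(A-\lambda)t}|^2dt$, in the Frobenius norm. If $A$ is normal, one may take $\mu(b)=b^{-2}$.*

*Proof.* See Appendix B. ∎

The frequency range enters only through the additive term $L$.

## 4. Agnostic Control Based on the Bayesian Filter

### 4.1 A Supervisor That Bounds the Cost

Fix $k_0\ge1$ and a large constant $K_0\ge30d$. For $k\ge k_0$, put
$$\Theta(k)=K_0\big(L\sqrt{k/k_0}+k\big).$$
Given any strategy $u^0$, define its *supervised version* as follows.

1. Apply $u^0$ until the first time $\tau_0$ at which $\|\hat q\|_t^2+k_0^{-2}\|u^0\|_t^2$ reaches $\Theta(k_0)$. Set $\tau_0=T$ if this never happens. On $[0,\tau_0]$, put $k(t)=k_0$.
2. After $\tau_0$, apply $u=-k(t)\hat q$, where $\Theta(k(t))=\|\hat q\|_t^2+k_0^{-2}\|u^0\|_{\tau_0}^2$.

**Theorem 3.** *There are $K_0$ and $C$, depending only on $d,T,\rho$, with the following property. For every $u^0$, $k_0$ and $A\in\mathcal N_M$, the supervised strategy satisfies*
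$$\Big(\mathbb E\big[(\|q\|^2+\|u\|^2)^2\big]\Big)^{1/2}\le C\bar\alpha^2\,\Theta(\bar\alpha),\qquad \bar\alpha=\max(k_0,\alpha_1,\dots,\alpha_d).$$

*Proof.* See Appendix C. ∎

**Corollary 4.** *$\operatorname{MR}^*(M)$ and $\operatorname{HR}^*(M)$ are finite for every $M$. Moreover, a single strategy satisfies $J_{\mathcal B}(A)\le C(1+J_o(A))$ for all symmetric $A$, and in particular for all $A$ when $d=1$.*

*Proof.* Take $u^0=0$ and $k_0=1$. Theorem 3 and (2) give $J_{\mathcal B}\le CL\bar\alpha^3\le CL(1+J_o)$. Also $J_o\ge c$ on $\mathcal N_M^+$. Every symmetric matrix belongs to $\mathcal N_{16}$. ∎

### 4.2 Minimizing Multiplicative Regret

**Theorem 5.** *For every $d\ge2$ and all $T,\rho,\gamma>0$, as $M\to\infty$,*
$$\operatorname{MR}^*(M)=(1+o(1))\frac{\log M}{\log\log M},\qquad \operatorname{HR}^*(M)=(1+o(1))\frac{\log M}{\log\log M}.$$

*Proof.* See Appendix D. ∎

Here is the intuition for the constant. An oscillation cannot be located among $M$ frequencies until its energy $\|q\|_t^2$ reaches $2L$. If it grows at rate $\alpha$, then $|q|^2\approx4\alpha L$ at that moment, and removing it costs $2\alpha|q|^2\approx8\alpha^2L$. The benchmark pays $16T\alpha^3$, so the ratio is $L/(2\alpha T)$. The worst oscillation is the slowest one that reaches the threshold before time $T$, and it has $2\alpha T\approx\ell$.

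The matching strategy is explicit. Fix $0<\varepsilon<1/10$ and a large constant $K\ge\max(1,1/T)$, and set $k_0=K\ell$. Draw a bandwidth $b=L^\vartheta$ with $\vartheta$ uniform on $[2/3,5/6]$.

- **Detectors.** For integers $1\le r\le k_0+1$ and $|\omega|\le M+1$, compute
$$D_{r,\omega}(t)=\sqrt{2r}\int_0^te^{(i\omega-r)(t-s)}\,dy(s)\in\mathbb C^d.$$
A detector *fires* when its norm first reaches $(1+\varepsilon)\sqrt L$. Simultaneous firings are processed in a fixed order.
- **Channels.** Suppose a detector at $\omega$ fires and no channel has its centre within distance $b$ of $\omega$. Open two channels with centres $\pm\omega$, or one channel with centre $0$ if $|\omega|\le b$.
- **Control.** A channel with centre $\nu$, opened at time $t_\nu$, has state and gain
$$d\zeta_\nu=(i\nu-b)\zeta_\nu\,dt+b\,dy,\quad\zeta_\nu(t_\nu)=0,\qquad \kappa_\nu=\min\{(1+\varepsilon)\ell/t_\nu,\ 3k_0\}.$$
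Put $u^0=-\sum_\nu\kappa_\nu\zeta_\nu$, which is real by symmetry, and apply its supervised version.

Appendix D shows that this strategy has regret at most $(1+O(\varepsilon)+o(1))L/\ell$.

### 4.3 Arbitrary Matrices and Drifts

The same filter controls non-normal systems, with no bound on the size of $A$ or $a$.

**Theorem 6.** *The strategy $u(t)=-\big(1+\|\hat q\|_t^2/L\big)^{1/8}\,\hat q(t)$ satisfies*
$$J_{\mathcal B}(A,a)\le C\,\big(1+J_o(A,a)\big)^{13}\log M\qquad\text{for all }A\in\mathcal A_M,\ a\in\mathbb R^d.$$

*Proof.* See Appendix E. ∎

By Theorem 1, no bound polynomial in $J_o$ holds in the plane without a restriction on frequency. For $d\ge2$, the factor $\log M$ cannot be replaced by a smaller power of $\log M$, whatever exponent replaces $13$. Indeed, the examples in Appendix D.1 have $J_o=O(\ell^3)$ and cost at least $c\ell^2L$.

## 5. Conclusions

With noisy sensors, an arbitrarily large unknown growth rate can be handled at a constant factor in cost, but an arbitrarily large unknown frequency cannot. For normal systems the factor is asymptotically $\log M/\log\log M$. Bayesian methods enter on both sides, in the spirit of Gurevich et al. (2022). A uniform prior on frequencies gives the lower bound, and a Bayesian filter supervises the strategy that attains it.

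The lower bound also applies to any larger class of matrices, but the matching upper bound is proved only for normal ones. We do not know whether the exponent $13$ in Theorem 6, which we have not optimized, can be lowered to $1$. The strategy of Theorem 5 also uses the value of $M$, and we do not know whether one strategy attains the same law for all $M$.

## Appendix A. Proof of Theorem 1

We first prove a lemma for all $d\ge2$, extending $A_{\alpha,\omega}$ by zero on the last $d-2$ coordinates. A superscript $\circ$ denotes the first two coordinates, viewed in $\mathbb C$. Split $q^\circ=f_\omega+g_\omega$ into the free motion and the effect of the control:
$$f_\omega(t)=\rho\int_0^te^{(\alpha+i\omega)(t-s)}dW^\circ(s),\qquad g_\omega(t)=\int_0^te^{(\alpha+i\omega)(t-s)}u^\circ(s)\,ds.$$
Write $\mathbb P_\omega$ for the corresponding measure. Under $\mathbb P_\omega$, the law of the process $|f_\omega|$ depends on neither $\omega$ nor the strategy. Let $\Omega=(2\pi/T)\mathbb Z\cap[0,M]$.

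**Lemma 7.** *Let $\alpha,U,H,\eta>0$, put $H'=(\sqrt H+\eta)^2$, and let $\log R>H'/2$. Let $\tau$ be the first time that $\|u\|_t^2=U$, capped at $T$. Let $\tau_\omega$ be the first time that $\|f_\omega\|_t^2=H$, capped at $\tau$. Every strategy with finite cost at all $\omega\in\Omega$ satisfies*
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\mathbb P_\omega\big(\|g_\omega\|_{\tau_\omega}\ge\eta\big)\le\frac{R\,T^2e^{2\alpha T}U}{\eta^2|\Omega|}+\frac{H'}{(\log R-H'/2)^2}. \tag{4}$$

*Proof.* On the reference space, $u$ does not depend on $\omega$. Bessel's inequality gives $\sum_\omega|g_\omega(t)|^2\le Te^{2\alpha T}U$ for $t\le\tau$. Hence, on every sample path, at most $T^2e^{2\alpha T}U/\eta^2$ of the events $E_\omega=\{\|g_\omega\|_{\tau_\omega}\ge\eta\}$ occur.

Factor $Z=Z^\circ Z'$ according to the two groups of coordinates. The factor $Z'$ does not depend on $\omega$. Conditionally on $W$, its integrand is bounded up to time $\tau$, so $Z'_{t\wedge\tau}$ is a $\mathbb P_0$-martingale.

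Let $\theta$ be the first time that $\|g_\omega\|_t=\eta$, capped at $\tau_\omega$. The event $E_\omega$ is determined at time $\theta$, so
$$\mathbb P_\omega(E_\omega,\ Z^\circ_\theta\le R)\le R\,\mathbb E_0[Z'_\theta\mathbf 1_{E_\omega}]=R\,\mathbb E_0[Z'_\tau\mathbf 1_{E_\omega}].$$
Averaging over $\omega$ gives the first term of (4). Next,
$$\log Z^\circ_\theta=\int_0^\theta q^\circ\cdot dV^\circ+\tfrac12\|q^\circ\|_\theta^2,\qquad\|q^\circ\|_\theta^2\le H'.$$
Chebyshev's inequality bounds $\mathbb P_\omega(Z^\circ_\theta>R)$ by the second term. ∎

*Proof of Theorem 1.* The stated value is $\mathbb E\|f_\omega\|^2$, the cost of $u\equiv0$. Consider any strategy with finite worst-case cost, and fix $\eta>0$. By Markov's inequality, we can choose $U,H$ so that $\mathbb P_\omega(\tau_\omega<T)\le\eta$ for every $\omega$. Choose $R$, and then $M$, so that the right side of (4) is at most $\eta$.

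For some $\omega$, we then have $\|q\|\ge\|f_\omega\|-\eta$ with probability at least $1-2\eta$. The law of $\|f_\omega\|$ is fixed and square integrable. Letting $\eta\to0$ proves the lower bound. ∎

## Appendix B. Proof of Theorem 2

We use two standard inequalities, for $V$ and for $W$.

- For adapted $\phi$ with $\|\phi\|<\infty$,
$$\mathbb P\Big(\exists t:\ \int_0^t\phi\cdot dV>\tfrac12\|\phi\|_t^2+x\Big)\le e^{-x}. \tag{5}$$
- (Gaussian concentration.) Apply to $dV$ a deterministic filter with square-integrable kernel and $L^2$ operator norm at most $m$. The $L^2[0,T]$ norm of the output exceeds its root mean square by $m\sqrt{2x}$ with probability at most $e^{-x}$.

*Step 1: comparison with each model.* Index the pairs $(\nu,b)$ by $\iota$, and put $e_\iota=\xi^\iota-q$. Then
$$\log(\Lambda_t/Z_t)=\int_0^te\cdot dV-\tfrac12\|e\|_t^2,$$
and likewise for $\Lambda^\iota$ and $e_\iota$. Since $\Lambda\ge\pi_\iota\Lambda^\iota$,
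$$\tfrac12\|e\|_t^2-\int_0^te\cdot dV\le\log\frac1{\pi_\iota}+\tfrac12\|e_\iota\|_t^2-\int_0^te_\iota\cdot dV.$$
Apply (5) to $e/2$. Apply it also to each $-e_\iota$, with $x+\log(1/\pi_\iota)$ in place of $x$, and take a union bound. This gives, for all $\iota$ and $t$,
$$\tfrac14\|e\|_t^2\le\|e_\iota\|_t^2+2\log(1/\pi_\iota)+X. \tag{6}$$

*Step 2: choice of model.* It suffices to treat integer $b$. Let $\nu_j$ be the integer nearest to $\omega_j$, with ties rounded toward zero. Then $\log(1/\pi(\nu,b))\le C(L+b)$. Write $N=N_{\nu,b}$ and $G(s)=(s+\lambda-A)^{-1}$, and identify transfer functions with causal operators. Since $q=n+G(u+\lambda q)$,
$$\xi^{\nu,b}-q=(1-N)\,dV-Nn-NG(u+\lambda q). \tag{7}$$

On the imaginary axis $|N|\le1$, so $\|Nn\|_t\le\|n\|_t$. The filter $1-N$ has operator norm at most $2$. Telescoping the product shows that its kernel has $L^2$ norm at most $d\sqrt{b/2}$. Gaussian concentration at level $b+x$, summed over $b$, gives $\|(1-N)\,dV\|^2\le C(b+X)$ for all $b$.

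*Step 3: the last term of (7).* Put $p_j=z_j-\lambda$, so that $\operatorname{Re}p_j\le-1$. For every real $\omega$ and every $j$,
$$|N(i\omega)|\le\min\{1,\ |\omega-\nu_j|/b\}\le\min\{1,\ \sqrt2\,|i\omega-p_j|/b\}. \tag{8}$$
If $A$ is normal, $G(i\omega)$ has operator norm $\max_j|i\omega-p_j|^{-1}$. Hence $NG$ has operator norm at most $\sqrt2/b$.

In general, each entry of $G$ is strictly proper with denominator $\prod_j(s-p_j)$. The Takenaka–Malmquist functions
$$\frac{\sqrt{2|\operatorname{Re}p_j|}}{s-p_j}\prod_{m<j}\frac{s+\bar p_m}{s-p_m},\qquad j=1,\dots,d,$$
are an orthonormal basis of this space, in the $L^2$ norm of the impulse response. By Cauchy–Schwarz,
$$|G(i\omega)|^2\le\Big(\int_0^\infty|e^{(A-\lambda)t}|^2dt\Big)\sum_j\frac2{|i\omega-p_j|}.$$
By (8), $|N(i\omega)|^2\le\sqrt2\,|i\omega-p_j|/b$ for each $j$. Thus $NG$ has squared operator norm at most $C\mu(b)$ in both cases. Substituting into (7) and (6) proves (3). ∎

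## Appendix C. Proof of Theorem 3

*Step 1: the estimation error.* Take $\lambda=2\bar\alpha$ in Theorem 2. The operator norm of $e^{(A-\lambda)t}$ is at most $e^{-t}$, so Gaussian concentration gives $\|n\|^2\le C(1+X)$.

Let $\kappa\ge\max(k(t),\bar\alpha)$. By construction,
$$\|\hat q\|_t^2\le\Theta(\kappa),\qquad\|u\|_t^2\le\kappa^2\Theta(\kappa). \tag{9}$$
For $\beta\ge1$, inequality (3) with $b=\beta\kappa$ gives
$$\|e\|_t^2\le C(L+\beta\kappa+X)+C\beta^{-2}\big(\Theta(\kappa)+\|e\|_t^2\big).$$
Recall that $\Theta(\kappa)\ge K_0(L+\kappa)$. Choosing first $\beta$ and then $K_0$ large, we obtain
$$\|e\|_t^2\le\tfrac18\Theta(\kappa)+CX. \tag{10}$$

*Step 2: an energy inequality.* The process $h(t)=\max(k(t),4\bar\alpha)$ is continuous and nondecreasing. Normality gives $2q\cdot Aq/h\le|q|^2/2$. By (5),
$$2\rho\int_0^th^{-1}q\cdot dW\le\tfrac12\|q\|_t^2+CX.$$
Itô's formula for $|q|^2/h$ therefore gives
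$$\frac{|q(t)|^2}{h(t)}\le\int_0^t\Big(|q|^2+\frac{2q\cdot u}h\Big)ds+C(1+X). \tag{11}$$

*Step 3: the final gain.* Suppose that $k$ first reaches $4\bar\alpha$ at a time $\tau_1<T$. Before $\tau_1$, the integrand in (11) is at most $4|\hat q|^2+4|e|^2+|u|^2/(4\bar\alpha)^2$. After $\tau_1$, we have $u=-h\hat q$, so the integrand equals $|e|^2-|\hat q|^2$. Also $\int_{\tau_1}^T|\hat q|^2=\Theta(h(T))-\Theta(4\bar\alpha)$. Hence (9) and (11) give
$$\Theta(h(T))\le6\Theta(4\bar\alpha)+4\|e\|^2+C(1+X).$$
This is also true if there is no such $\tau_1$.

By (10), $4\|e\|^2\le\frac12\Theta(h(T))+CX$. Moreover, $\sqrt r\,\Theta(k)\le\Theta(rk)\le r\Theta(k)$ for $r\ge1$. It follows that
$$\Theta(h(T))\le C(1+X)\Theta(\bar\alpha),\qquad h(T)\le C(1+X)^2\bar\alpha.$$
By (9) and (10), $\|q\|^2+\|u\|^2\le C(1+X)^5\bar\alpha^2\Theta(\bar\alpha)$. The tail bound on $X$ finishes the proof. ∎

## Appendix D. Proof of Theorem 5

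In this appendix, implied constants and $o(1)$ terms may depend on $\varepsilon$ and $K$. They are uniform in $A$.

### D.1 Lower Bound

Fix $0<\varepsilon<1$ and a strategy. We may assume that its cost is finite at all the matrices below. Apply Lemma 7 with
$$\alpha=\frac{(1+\varepsilon)\ell}{2T},\quad H=2(1-\varepsilon)L,\quad U=L^{3/2},\quad\eta=1,\quad R=M^{1-\varepsilon/2}.$$
Both terms in (4) tend to zero. So there is an $\omega\in\Omega$ for which $\|g_\omega\|_{\tau_\omega}<1$ with probability $1-o(1)$. We claim that
$$J_{\mathcal B}(A_{\alpha,\omega})\ge(8-o(1))(1-\varepsilon)\alpha^2L. \tag{12}$$
We may assume that this cost is at most $8\alpha^2L$. Then $\tau=T$ with probability $1-o(1)$.

Put $T'=T(1+\varepsilon/2)/(1+\varepsilon)$. Let $\theta$ be the first time that $\|f_\omega\|_t^2=H$, capped at $T'$. Itô's formula gives
$$|f_\omega(\theta)|^2=2\alpha\|f_\omega\|_\theta^2+2\rho^2\theta+2\rho\int_0^\theta f_\omega\cdot dW^\circ,$$
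and the last term has variance $O(L)$. On the other hand, $f_\omega(T')$ is Gaussian with variance of order $L^{1+\varepsilon/2}/\ell$, so $|f_\omega(T')|^2>3\alpha H$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
$$\theta=\tau_\omega<T',\qquad|f_\omega(\theta)|^2=(2+o(1))\alpha H.$$
When $\|g_\omega\|_\theta<1$ as well,
$$|g_\omega(\theta)|^2\le2\alpha\|g_\omega\|_\theta^2+2\|g_\omega\|_\theta\|u\|_\theta=O(L^{3/4}).$$
Therefore $\mathbb E|q^\circ(\theta)|^2\ge(2-o(1))\alpha H$.

With $S$ as in Section 2.2, the drift of $S(T-t)|q^\circ|^2$ is
$$|u^\circ+Sq^\circ|^2-|u^\circ|^2-|q^\circ|^2+2\rho^2S.$$
Its stochastic integral is a martingale because the cost is finite. Integrating from $\theta$ to $T$ gives
$$J_{\mathcal B}\ge S(T-T')\,\mathbb E|q^\circ(\theta)|^2.$$
Since $S(T-T')=(2+o(1))\alpha$, this proves (12).

By (2), $J_o(A_{\alpha,\omega})=(16+o(1))T\alpha^3$. Both regrets are therefore at least $\big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\big)L/\ell$, uniformly over strategies. Let $\varepsilon\to0$.

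### D.2 A Good Event

We now analyze the strategy of Section 4.2. Let $A\in\mathcal N_M$ have all $\alpha_j\le k_0$. A subscript $j$ denotes a coordinate in a unitary eigenbasis of $A$, so that
$$dq_j=(z_jq_j+u_j)\,dt+\rho\,dW_j.$$
Call mode $j$ *fast* if $\alpha_j\ge\ell/(4T)$. Put $\mathcal F=\{0,\omega_1,\dots,\omega_d\}$ and $\eta=\ell^{-4}$. Let $\mathcal G$ be the event that the following hold for all $t\le T$.

- **(G1)** The variable $X$ of Appendix C is at most $\sqrt L$. The noise part of every detector, obtained by replacing $dy$ with $dV$, has norm at most $(1+\varepsilon/2)\sqrt L$.
- **(G2)** $|\int_0^te^{-i\omega s}dW|\le C\sqrt L$ for all integers $|\omega|\le M+1$. For each $j$, both $|\int_0^te^{-i\omega_js}dW_j|$ and $|\int_0^te^{-i\omega_js}dV_j|$ are at most $\ell$.
- **(G3)** $|b\int_0^te^{(i\nu-b)(t-s)}dV|\le\ell\sqrt b$ for every integer $\nu$ within $\ell^2$ of $\mathcal F$.
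- **(G4)** No distance between points of $\mathcal F$ lies in $[\eta b,b/\eta]$.
- **(G5)** For each fast mode, $m_j=\rho\int_0^Te^{-z_js}dW_j$ satisfies $|m_j|\ge1/\ell$.

We claim that $\mathbb P(\mathcal G)\to1$, and that (G1) fails with probability $O(1/L)$.

For (G1), the condition on $X$ fails with probability $O(e^{-c\sqrt L})$. The detector kernel $\phi(s)=\sqrt{2r}\,e^{(i\omega-r)(t-s)}$ satisfies $\int_0^t|\phi|^2\le1$ and $|\int_0^t\phi^2|\le2r/|\omega|$. So every real unit projection of the noise part has variance at most $\min\{1,\frac12+r/|\omega|\}$. At a fixed time, its norm exceeds $(1+\varepsilon/4)\sqrt L$ with probability $O(M^{-1-\varepsilon/4})$ if $|\omega|\ge L$, and $O(M^{-1/3})$ otherwise. Take a union bound over all detectors and a time grid of mesh $1/L$. By the Gaussian maximal inequality, the norm increases by $\varepsilon\sqrt L/4$ within a given grid interval with probability $O(e^{-cL^2/\ell})$. A second union bound proves the claim for (G1).

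The same maximal inequality gives (G2) for a suitable $C$. Applied on intervals of length $1/b$, it shows that (G3) fails with probability $O(\ell^2Le^{-c\ell^2})=o(1)$. For (G4), each distance excludes an interval of values of $\vartheta$ of length $8(\log\ell)/\ell$. Finally, $m_j$ is Gaussian with second moment at least $c/\ell$, so (G5) fails with probability $O(\ell^{-1/2})$.

We use (G2) through pathwise integration by parts. If $B$ is one of the noises and $\sup_t|\int_0^te^{-i\omega s}dB|\le m$, then every function $\phi$ of bounded variation, random or not, satisfies
$$\Big|\int_{t_0}^t\phi(s)e^{-i\omega s}dB\Big|\le m\,(2\sup|\phi|+\operatorname{TV}\phi), \tag{13}$$
where $\operatorname{TV}$ denotes total variation.

### D.3 The Cost on the Good Event

**Lemma 8.** *Let $I=\{j:\alpha_j\ge(1-2\varepsilon)\ell/(2T)\}$ and $c_\varepsilon=(1+\varepsilon)^3/(1-\varepsilon)$. For large $M$, on $\mathcal G$ we have $\tau_0=T$ and*
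$$\|q\|^2+\|u\|^2\le4c_\varepsilon L\sum_{j\in I}\alpha_j^2+o(\ell^2L).$$

*Proof.* We work on $[0,\tau_0]$. Here $\bar\alpha=k_0$, so (9)–(11) give
$$\|u\|_{\tau_0}=O(\ell\sqrt L),\qquad\sup|q|=O(\sqrt{\ell L}).$$

*Step 1: where channels open.* Let $p=i\omega-r$, where $r>0$ and $\omega$ is an integer with $|\omega|\le M+1$. Integration by parts gives
$$(z_j-p)\int_{t_0}^te^{p(t-s)}q_j\,ds=q_j(t)-e^{p(t-t_0)}q_j(t_0)-\int_{t_0}^te^{p(t-s)}(u_j\,ds+\rho\,dW_j).$$
By the preceding bounds, (G2) and (13),
$$\int_{t_0}^te^{(i\omega-r)(t-s)}q_j\,ds=O\Big(\frac{\ell\sqrt L}{|\omega-\omega_j|}\Big). \tag{14}$$
Modes with $|\omega-\omega_j|\ge\ell^2$ thus contribute $o(\sqrt L)$ to a detector at $\omega$. By (G1), if that detector fires at time $t$, then
$$|\omega-\omega_j|<\ell^2\quad\text{and}\quad\sup_{s\le t}|q_j(s)|\ge c\sqrt L\qquad\text{for some }j. \tag{15}$$

By (G4), $\mathcal F$ splits into clusters of diameter less than $\eta b$, separated by more than $b/\eta$. Detectors at $\pm\omega$ fire together. By (15), a firing with $|\omega|\le b$ is near the cluster containing $0$. Consequently each cluster receives at most one channel, opened at the first firing within $\ell^2$ of it. Its centre is within $2\eta b$ of every point of that cluster, and at least $b/(2\eta)$ from the other clusters.

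Let $t_j$ be the opening time of the channel of mode $j$'s cluster, or $\tau_0$ if there is none. By (G3),
$$\zeta_\nu(t)=b\int_{t_\nu}^te^{(i\nu-b)(t-s)}q\,ds+O(\ell\sqrt b).$$
This kernel has $L^1$ norm at most one, and $\ell\sqrt b=o(\sqrt L)$. In particular, $\zeta_\nu=O(\sqrt{\ell L})$. For a channel of another cluster, (14) gives $\zeta_{\nu,j}=o(\sqrt L)$. Writing $\kappa$ for the gain of the mode's own channel, we obtain
$$\|u_j\|_{\tau_0}\le\kappa\,\|q_j\|_{L^2[t_j,\tau_0]}+o(\ell\sqrt L). \tag{16}$$
The first term is absent if that channel never opens.

*Step 2: a scalar equation for each mode.* If $\alpha_j<-\ell^4$, then Cauchy–Schwarz and (13) give $|q_j|\le\|u\|_{\tau_0}/\ell^2+O(\ell)=o(\sqrt L)$. Such a mode cannot satisfy (15). It contributes $o(L)$ to $\|q\|_{\tau_0}^2$ and, by (16), $o(\ell^2L)$ to $\|u\|_{\tau_0}^2$. From now on, assume $\alpha_j\ge-\ell^4$.

Put $\chi_\nu=b/(b+z_j-i\nu)$. This is $1+O(\eta)$ for the mode's own channel and $O(\eta)$ for the others. Summing over open channels, define
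$$x=q_j-\frac1b\sum_\nu\kappa_\nu\chi_\nu\zeta_{\nu,j},\qquad\Gamma=\sum_\nu\kappa_\nu\chi_\nu.$$
The process $x$ is continuous, and $|x-q_j|=O(\ell\sqrt{\ell L}/b)\le1$. The function $\Gamma$ is piecewise constant with at most $d$ jumps. The choice of $\chi_\nu$ cancels the channel states in $dx$, leaving $dx=z_jx\,dt+\rho\,dW_j-\Gamma\,dy_j$. Equivalently,
$$dx=(z_j-\Gamma)x\,dt+\rho\,dW_j-\Gamma\,dV_j-\Gamma(q_j-x)\,dt. \tag{17}$$

*Step 3: before the channel opens.* On $[0,t_j)$ we have $\Gamma=O(\ell^{-3})$. As functions of $s$, both $\Gamma(s)$ and $\exp(-\int_s^t\Gamma)-1$ have supremum and total variation $O(\ell^{-3})$. Write $\alpha_j^+=\max(\alpha_j,0)$. Variation of constants in (17), together with (13), gives
$$x(t)=\rho\int_0^te^{z_j(t-s)}dW_j+O\big(\ell^{-2}e^{\alpha_j^+t}\big).$$
By (13), the first term is $O(\ell e^{\alpha_j^+t})$. For a fast mode it equals $m_je^{z_jt}+O(\ell)$, and $m_j=O(\ell)$. Using (G5), we find for $t\le t_j$ that
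$$q_j(t)=O\big(\ell e^{\alpha_j^+t}\big),\qquad\text{and}\qquad q_j(t)=(1+o(1))m_je^{z_jt}+O(\ell)\ \text{ if $j$ is fast}. \tag{18}$$

For a fast mode, consider the detector with $r=\lceil\alpha_j\rceil$ and $\omega$ the integer nearest to $\omega_j$. Since $z_j-i\omega+r=2\alpha_j+O(1)$, estimates (18) and (13) show that its $j$th coordinate is
$$(1+o(1))\frac{m_je^{z_jt}}{\sqrt{2\alpha_j}}+O(\ell^2).$$
This detector does not fire before $t_j$. Hence
$$|m_j|^2e^{2\alpha_jt_j}\le(1+\varepsilon+o(1))^2\,2\alpha_jL. \tag{19}$$
By (18) and (19), $\|q_j\|_{t_j}^2\le2L$. The same bound holds for modes that are not fast, since for them $q_j=O(\ell L^{1/4})$ on $[0,t_j]$.

*Step 4: after the channel opens.* Suppose that a cluster's channel opens at time $t_*$, and let $\alpha_*$ be the largest growth rate in the cluster. By (15) and (18), $2\alpha_*t_*\ge(1-o(1))\ell$. The corresponding mode is therefore fast, and (19) with (G5) gives $2\alpha_*t_*\le(1+o(1))\ell$. So the cap on the gain is inactive, and
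$$2\alpha_*t_*=(1+o(1))\ell,\qquad\kappa=(2+2\varepsilon+o(1))\alpha_*. \tag{20}$$

For each mode of this cluster and $t\ge t_*$, we have $\Gamma=\kappa+o(1)$, so $\operatorname{Re}(z_j-\Gamma)\le-\kappa/2$. The function $s\mapsto\exp(\alpha_j(t-s)-\int_s^t\Gamma)$ on $[t_*,t]$ is bounded by one and has total variation $O(\ell^4)$. Thus (17) and (13) give
$$|q_j(t)|\le e^{-\kappa(t-t_*)/2}|q_j(t_*)|+O(\ell^6),$$
and therefore
$$\|q_j\|_{L^2[t_*,\tau_0]}\le\frac{|q_j(t_*)|}{\sqrt\kappa}+O(\ell^6). \tag{21}$$

If $\alpha_j<(1-\varepsilon)\alpha_*$, then $q_j(t_*)=o(\sqrt L)$ by (18) and (20), so $\|u_j\|_{\tau_0}^2=o(\ell^2L)$. Otherwise $j\in I$, the mode is fast, and $\kappa\le(2+2\varepsilon+o(1))\alpha_j/(1-\varepsilon)$. Then (16), (18), (19) and (21) give
$$\|u_j\|_{\tau_0}^2\le\kappa|q_j(t_*)|^2+o(\ell^2L)\le4c_\varepsilon\alpha_j^2L+o(\ell^2L).$$
In both cases, the square of the right side of (21) is at most $2L$.

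*Step 5: the supervisor does not intervene.* Summing over modes and using $c_\varepsilon<3/2$, we have
$$\|q\|_{\tau_0}^2\le4dL,\qquad\|u\|_{\tau_0}^2\le4c_\varepsilon L\sum_{j\in I}\alpha_j^2+o(\ell^2L)\le7dk_0^2L.$$
By (10), (G1) and $K_0\ge30d$,
$$\|\hat q\|_{\tau_0}^2+k_0^{-2}\|u\|_{\tau_0}^2\le15dL+\tfrac14\Theta(k_0)+O(\sqrt L)<\Theta(k_0).$$
Hence $\tau_0=T$, and the lemma follows. ∎

### D.4 Upper Bound

Let $\alpha=\max_j\alpha_j$. There are three cases.

*Case 1: $\alpha>k_0$.* Theorem 3 and (2) give
$$J_{\mathcal B}/J_o\le C\,\Theta(\alpha)/\alpha\le C_*\big(L/(K\ell)+1\big),$$
where $C_*$ depends only on $d,T,\rho$. Fix $K\ge2C_*$. The ratio is then at most $L/\ell$ for large $M$.

In the other two cases, Theorem 3 and Cauchy–Schwarz show that an event of probability $p$ contributes $O(\sqrt p\,\ell^2L)$ to the expected cost.

*Case 2: $\ell/(4T)\le\alpha\le k_0$.* Lemma 8 and $\mathbb P(\mathcal G)\to1$ give
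$$J_{\mathcal B}\le4c_\varepsilon L\sum_{j\in I}\alpha_j^2+o(\ell^2L).$$
By (2), we have both $J_o\ge c\ell^3$ and $J_o\ge(4-o(1))(1-2\varepsilon)\,\ell\sum_{j\in I}\alpha_j^2$. Hence
$$\frac{J_{\mathcal B}}{J_o}\le\Big(\frac{c_\varepsilon}{1-2\varepsilon}+o(1)\Big)\frac L\ell.$$

*Case 3: $\alpha<\ell/(4T)$.* The uncontrolled motion $f$ satisfies $\mathbb E\|f\|^2=O(\sqrt L)$. So, outside an event of probability $O(L^{-1/2})$, condition (G1) holds and $\|f\|\le\varepsilon\sqrt L/4$.

Until the first firing or intervention, $q=f$. The signal part of each detector is then at most $\|f\|$, so no detector fires. By (10), $\|\hat q\|_t^2$ stays below $\Theta(k_0)$, so the supervisor does not intervene. Thus $u\equiv0$ outside the exceptional event, and
$$J_{\mathcal B}=O(\sqrt L)+O(\ell^2L^{3/4})=o(L/\ell).$$
The denominators in both definitions of regret are bounded below, so this case contributes $o(L/\ell)$.

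Letting $\varepsilon\to0$ proves Theorem 5. ∎

## Appendix E. Proof of Theorem 6

**Lemma 9.** *There is a $\lambda$ with $\max(1,1+\max_j\alpha_j)\le\lambda\le C(1+J_o(A,a))$ such that $g(t)=e^{(A-\lambda)t}$ and the process $n$ of Theorem 2 satisfy*
$$\int_0^\infty|g|^2\le\lambda,\qquad\int_0^\infty|g|\le1,\qquad\|n\|^2\le C(\lambda^3+X).$$

*Proof.* The cost $J_o$ is at least the optimal cost with an exact sensor, which is
$$J_a+\rho^2\int_0^T\operatorname{tr}\mathsf S(t)\,dt.$$
Here $J_a$ is the noiseless optimal cost from the origin with drift $a$, and $x^T\mathsf S(t)x$ is the noiseless optimal cost from $x$ with horizon $t$ and no drift. Since $\mathsf S$ is nondecreasing, $\operatorname{tr}\mathsf S(T/2)\le\lambda_0:=1+2J_o/(\rho^2T)$.

Collect the optimal trajectories and controls from the $d$ coordinate vectors into matrix functions $\Phi,\Psi$ on $[0,T/2]$. Then
$$e^{At}=\Phi(t)-\int_0^te^{A(t-s)}\Psi(s)\,ds,\qquad\int_0^{T/2}(|\Phi|^2+|\Psi|^2)\le\lambda_0.$$
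Multiply the identity by $e^{-2\lambda_0t}$. The function $e^{-2\lambda_0s}\Psi(s)$ has $L^1$ norm at most $1/2$, so Young's inequality gives
$$\int_0^{T/2}|e^{(A-2\lambda_0)t}|^2dt\le4\lambda_0.$$
Hence $|e^{(A-2\lambda_0)t_0}|^2\le16\lambda_0/T$ for some $t_0\in[T/4,T/2]$. For $\lambda_1=C\lambda_0$ with $C\ge2$ large, $|e^{(A-\lambda_1)t_0}|\le1/2$. So all $\alpha_j<\lambda_1$, and the semigroup property gives $\int_0^\infty|e^{(A-\lambda_1)t}|^2dt\le6\lambda_0$.

Take $\lambda=\lambda_1+6\lambda_0+J_a$. The first bound is immediate, and the second follows by Cauchy–Schwarz. Let $(x,v)$ be the trajectory and control attaining $J_a$. The mean of $n$ is $g*a=x-g*(v+\lambda x)$, whose norm is at most $(2+\lambda)\sqrt{J_a}\le3\lambda^{3/2}$. Gaussian concentration bounds the squared norm of the centred part by $C(\lambda+X)$. ∎

*Proof of Theorem 6.* Write $u=-k\hat q$ with $k(t)^8=1+\|\hat q\|_t^2/L$. Put $h=\max(k,\lambda)$ and $\kappa=h(T)$. The process $r=q-n$ solves
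$$\dot r=(A-h)r+\phi,\qquad\phi=(h-k)\hat q-he-(h-\lambda)n,\qquad r(0)=0.$$
Since $h$ is scalar and at least $\lambda$, we have $|r|\le|g|*|\phi|$. Hence $\|r\|\le\|\phi\|$.

The factor $h-k$ is at most $\lambda$, and it vanishes once $\|\hat q\|_t^2\ge L\lambda^8$. Since $\hat q=r+n+e$,
$$\|\hat q\|^2\le C\big(L\lambda^{10}+\kappa^2\|e\|^2+\kappa^2\|n\|^2\big). \tag{22}$$
Apply Theorem 2 with $b=\beta\kappa^5$, where $\beta\ge1$. By Lemma 9, $\mu(b)\le\kappa/b$. Also $\|u+\lambda q\|^2\le8\kappa^2(\|\hat q\|^2+\|e\|^2)$. Therefore
$$\|e\|^2\le C(L+\beta\kappa^5+X)+\frac C{\beta\kappa^2}\big(\|\hat q\|^2+\|e\|^2\big). \tag{23}$$
Choose the constant $\beta$ large. Absorb the last $\|e\|^2$ in (23), substitute into (22), and absorb $\|\hat q\|^2$. This gives
$$\|\hat q\|^2\le CL\big(\lambda^{10}+\kappa^7(1+X)\big).$$
Since $\kappa^8\le\lambda^8+1+\|\hat q\|^2/L$, it follows that $\kappa\le C(\lambda^{5/4}+X)$.

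Finally, $\|\hat q\|^2\le L\kappa^8$ and (23) give $\|q\|^2+\|u\|^2\le C(L\kappa^{10}+X)$. Taking expectations,
$$J_{\mathcal B}(A,a)\le CL\lambda^{25/2}\le C(1+J_o(A,a))^{13}\log M.\qquad∎$$

## References

- K. J. Åström (1970). *Introduction to Stochastic Control Theory*. Academic Press.
- J. Carruth (2023). A bounded regret strategy for linear dynamics with unknown control. arXiv:2311.13365.
- J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley and M. Weber (2022). Controlling unknown linear dynamics with bounded multiplicative regret. *Rev. Mat. Iberoam.* 38, 2185–2216.
- J. Carruth, M. F. Eggl, C. Fefferman and C. W. Rowley (2023a). Optimal agnostic control of unknown linear dynamics in a bounded parameter range. arXiv:2309.10138.
- J. Carruth, M. F. Eggl, C. Fefferman and C. W. Rowley (2023b). Controlling unknown linear dynamics with almost optimal regret. arXiv:2309.10142.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
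- J. Ding, Y. Peres, G. Ranade and A. Zhai (2019). When multiplicative noise stymies control. *Ann. Appl. Probab.* 29, 1963–1992.
- C. L. Fefferman, B. Guillén Pegueroles, C. W. Rowley and M. Weber (2020). Optimal control with learning on the fly: a toy problem. arXiv:2002.11578.
- R. G. Gallager (1968). *Information Theory and Reliable Communication*. Wiley.
- D. Gurevich, D. Goswami, C. L. Fefferman and C. W. Rowley (2022). Optimal control with learning on the fly: system with unknown drift. *Learning for Dynamics and Control*, 870–880. arXiv:2202.03620.
- I. A. Ibragimov and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar (2020). Logarithmic regret bound in partially observable linear dynamical systems. arXiv:2003.11227.
- Z. Liu (2026). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
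- D. T. Magill (1965). Optimal adaptive estimation of sampled stochastic processes. *IEEE Trans. Automat. Control* 10, 434–439.
- H. Sun and A. Jadbabaie (2026). Online learning for supervisory switching control. arXiv:2603.14762.
- T. Weissman (2010). The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inform. Theory* 56, 4256–4273.
- J. C. Willems and C. I. Byrnes (1984). Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In *Analysis and Optimization of Systems*, Springer.
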